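# The Exact Trade-off between Sharp Variance Bounds and No-Harm Regression Adjustment in Randomized Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Design-based inference for an average treatment effect rests on an upper bound for an unidentified variance. With Neyman's bounds, least-squares adjustment for covariates never lengthens the confidence interval. Recent work replaces these bounds by a sharp bound computed from the marginal distributions of the regression residuals. We ask whether the no-harm guarantee survives, and show that it does not. Adjustment can lengthen the sharp interval by a factor whose supremum is $(1+\sqrt2)/2$, and for binary outcomes weak covariates lengthen it systematically. No other use of the residual marginals avoids the conflict: a valid bound that adjustment never increases is everywhere at least Neyman's Cauchy–Schwarz bound. More generally, for every $h\ge1$ we find the smallest such bound whose interval adjustment lengthens by at most the factor $h$, and we give a consistent estimator for it.

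## 1 Introduction

Since Neyman (1923), confidence intervals in finite population experiments have been built on variance bounds, and there have been two ways to shorten them. One is to adjust for covariates. Answering Freedman (2008), Lin (2013) showed that fitting least squares separately in each arm cannot hurt asymptotic precision. It cannot hurt the conventional estimate of precision either (Li and Ding, 2020). Researchers can therefore commit to adjustment before knowing whether their covariates are useful.

The other way is to tighten the bound. Robins (1988) and Aronow et al. (2014) do so for the difference in means, using the least favorable coupling of the two outcome distributions. Mikhaeil and Green (2024) combine the two approaches. They apply this coupling to regression residuals and estimate the resulting sharp bound consistently for general regression adjustment.

This paper asks whether adjustment remains harmless once the bound is sharp and, if not, how much sharpness is compatible with a guarantee against harm. We give three answers.

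First, adjustment can lengthen the sharp interval. For given outcome distributions, the worst case lies exactly halfway between the unadjusted sharp and Cauchy–Schwarz intervals. Over all populations, the worst factor is $(1+\sqrt2)/2$, or about 46 percent in variance (Theorem 1). Ordinary populations are affected too. In Section 6, post-stratification with a binary outcome lowers the true variance by 7 percent and raises the sharp bound by 15 percent.

Second, we determine the whole trade-off. Consider all valid bounds computed from the residual marginals whose intervals adjustment lengthens by at most a factor $h$. One of them is smallest in every population, and it has an explicit formula (Theorem 2). It is the sharp bound exactly when $h\ge(1+\sqrt2)/2$, and it is Neyman's Cauchy–Schwarz bound when $h=1$.

Third, this characterization of Neyman's bound needs very little. It holds even if no harm is required only for a single, arbitrarily weak binary covariate, and it extends to any number of arms (Theorems 3 and 3\*).

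**Related work:** Ding et al. (2019) apply Fréchet–Hoeffding bounds to linear regression residuals in order to bound the variance of the difference in means. The closest observation to ours is due to Wang et al. (2020, Example 1), who show that this bound can be looser than that of Aronow et al. Their example compares two bounds for the same estimator. Our questions are whether the loss can outweigh the variance reduction from adjusting, by how much, and whether another bound avoids it.

Wang et al. also derive sharp bounds conditional on discrete covariates, and Ji et al. (2023) and Lin et al. (2025) study conditional bounds more generally. Such bounds use the dependence between residuals and covariates. Our results show that this information is needed to improve on Neyman without harm. Cohen and Fogarty (2024) give no-harm guarantees for nonlinear adjustment, and Gao et al. (2024) give sharp bounds for several arms.

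Our lower bounds turn a vector by many small projections while losing almost none of its length. This device is familiar from the quantum Zeno effect (Aharonov and Vardi, 1980). Theorem 3 is similar in spirit to characterizations of $L^2$ among rearrangement-invariant spaces by contractive projections (Kalton and Randrianantoanina, 1994).

## 2 Setup

A finite population consists of $N$ units with fixed potential outcomes $Y_i(1),Y_i(0)$ and covariates $X_i\in\mathbb R^d$. A completely randomized experiment treats $n_1=\rho N$ units, indicated by $Z_i=1$, and leaves $n_0=N-n_1$ in control. We fix a rational $\rho\in(0,1)$ and put $\lambda=\sqrt{n_0/n_1}$. Replicating all units changes no distribution, so we replicate whenever needed to make $\rho N$ an integer. We write $\mathbb E_N$ and $\operatorname{Var}_N$ for moments of a uniformly drawn unit.

For outcome models $f=(f_1,f_0)$, the residuals are $\varepsilon^f_i(q)=Y_i(q)-f_q(X_i)$. The adjusted estimator of $\tau=\mathbb E_N[Y(1)-Y(0)]$ is

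$$\hat\tau_N(f)=\frac1{n_1}\sum_iZ_i\varepsilon_i^f(1)-\frac1{n_0}\sum_i(1-Z_i)\varepsilon_i^f(0)+\mathbb E_N[f_1(X)-f_0(X)].$$

The choice $f=0$ gives the difference in means. By Neyman's formula, the variance is

$$V(f)=\frac1{N-1}\operatorname{Var}_N\big(\lambda\varepsilon^f(1)+\lambda^{-1}\varepsilon^f(0)\big).\tag{1}$$

Let $a^f$ and $b^f$ be the quantile functions of $\lambda\varepsilon^f(1)$ and $\lambda^{-1}\varepsilon^f(0)$, centered to have mean zero. They belong to the convex cone $\mathcal C\subset L^2(0,1)$ of nondecreasing, mean-zero step functions with finitely many jumps, all at rational points.

We use Hoeffding's (1940) result that the largest covariance over all couplings of two distributions is the inner product of their centered quantile functions. The independent coupling shows that inner products in $\mathcal C$ are nonnegative, so all angles in $\mathcal C$ lie in $[0,\pi/2]$. The sharp variance bound of Mikhaeil and Green and Neyman's Cauchy–Schwarz bound are

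$$\mathrm{SVB}(f)=\frac{\|a^f+b^f\|^2}{N-1},\qquad \mathrm{CS}(f)=\frac{(\|a^f\|+\|b^f\|)^2}{N-1}.$$

They satisfy $V\le\mathrm{SVB}\le\mathrm{CS}\le2\,\mathrm{SVB}$. Interval lengths are proportional to their square roots.

We compare a least-squares fit $f$ with a reference adjustment $g$.

**Assumption 1 (Least squares).** For $q\in\{0,1\}$, the model $f_q$ minimizes $\mathbb E_N[(Y(q)-f_q(X))^2]$ over a convex class $\mathcal F_q$ that is closed under adding constants and contains $g_q$.

For linear regression, which always includes an intercept here, $g$ may be zero or a regression on fewer covariates. Post-stratification is a special case. Ridge and lasso fits with unpenalized intercepts are covered with $g=0$: take $\mathcal F_q$ to be the models whose penalty is at most that of $f_q$.

Under Assumption 1, neither residual variance can increase, so $\mathrm{CS}(f)\le\mathrm{CS}(g)$. This is the guarantee we wish to keep.

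## 3 Sharp Variance Bounds under Regression Adjustment

### 3.1 The worst case

The following lemma describes how least squares can move a residual distribution.

**Lemma 1.**

(a) Under Assumption 1, $\|a^f\|^2\le\langle a^f,a^g\rangle$ and $\|b^f\|^2\le\langle b^f,b^g\rangle$.

(b) Let $a,b,a',b'\in\mathcal C$ satisfy $\|a'\|^2=\langle a',a\rangle$ and $\|b'\|^2=\langle b',b\rangle$. Then there is a population with at most two covariates in which $(a^0,b^0)=(a,b)$ and linear regression gives $(a^f,b^f)=(a',b')$.

*Proof.* (a) The residual $\varepsilon^f(q)$ has mean zero. Optimality over a convex class gives $\mathbb E_N[\varepsilon^f(q)(g_q-f_q)(X)]\le0$. Hence the variance of $\varepsilon^f(q)$ is at most its covariance with $\varepsilon^g(q)$. Now apply Hoeffding's result.

(b) Regard the four functions as vectors on a common uniform grid. Index units by pairs $(i,j)$ of grid cells, and set

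$$Y_{ij}(1)=a(i)/\lambda,\qquad Y_{ij}(0)=\lambda b(j),\qquad X_{ij}=\big(a(i)-a'(i),\;b(j)-b'(j)\big).$$

Drop a covariate if it is identically zero. The variable $a'(i)/\lambda$ has mean zero and differs from $Y(1)$ by a linear function of $X$. It is orthogonal to the first covariate by hypothesis and to the second by independence. It is therefore the least-squares residual. The control arm is symmetric. ∎

Put $h_*=(1+\sqrt2)/2\approx1.207$.

**Theorem 1.**

(a) Under Assumption 1,

$$\sqrt{\mathrm{SVB}(f)}\le\tfrac12\Big(\sqrt{\mathrm{SVB}(g)}+\sqrt{\mathrm{CS}(g)}\Big)\le h_*\sqrt{\mathrm{SVB}(g)}.$$

(b) For every pair of outcome marginals, the first inequality is an equality, with $g=0$, for linear regression in some population with those marginals and at most two covariates.

(c) The constant $h_*$ cannot be lowered, even with $g=0$, one covariate, and conditional means that are exactly linear in both arms.

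*Proof.* Lemma 1(a) says that $\|a^f-a^g/2\|\le\|a^g\|/2$, and likewise for $b$. The triangle inequality gives the first bound in (a), and $\mathrm{CS}\le2\,\mathrm{SVB}$ gives the second.

For (b), let $(a,b)\neq(0,0)$ be the unadjusted pair and put $w=(a+b)/\|a+b\|$. Lemma 1(b) applies to $a'=(a+\|a\|w)/2$ and $b'=(b+\|b\|w)/2$. Their sum has norm $(\|a+b\|+\|a\|+\|b\|)/2$.

Part (c) is proved in Appendix A. ∎

### 3.2 When adjustment hurts

In this subsection $f$ is the linear regression fit, and $R_q^2$ is its coefficient of determination in arm $q$, taken to be zero for a constant outcome.

**Proposition 1.** We have $\mathrm{SVB}(f)\le\mathrm{SVB}(0)$ if either (a) $R_1^2+R_0^2\ge1$, or (b) each residual $\varepsilon^f(q)$ is independent of $X$ for a uniformly drawn unit. The threshold in (a) cannot be lowered.

*Proof.* Under (a), the Cauchy–Schwarz inequality gives

$$\|a^f\|+\|b^f\|\le(2-R_1^2-R_0^2)^{1/2}\big(\|a^0\|^2+\|b^0\|^2\big)^{1/2}\le\|a^0+b^0\|.$$

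Under (b), couple the residuals comonotonically and independently of $X$, and add the fitted values. This is a coupling of the outcome marginals under which $\lambda Y(1)+\lambda^{-1}Y(0)$ has variance at least $\|a^f+b^f\|^2$. Appendix A shows that the threshold is exact. ∎

Harm thus requires residuals whose distribution depends on the covariates, as is typical for binary outcomes. Let such outcomes have means $0<p_0<p_1<1$; the reverse order is symmetric. Let $D_1$ be the mean absolute deviation of $f_1(X_i)$ about its mean among units with $Y_i(1)=1$. Define $D_0$ in the same way from $f_0(X_i)$ among units with $Y_i(0)=0$.

**Proposition 2.** For binary outcomes, with $\delta=\min(p_0,\,p_1-p_0,\,1-p_1)$ and $R=\max(R_1,R_0)$,

$$\mathrm{SVB}(f)-\mathrm{SVB}(0)\ge\frac{\delta(D_1+D_0)}{N-1}-2R^2\,\mathrm{CS}(0).$$

The proof is in Appendix B. The positive term is of first order in the slopes, while the negative term is of second order. Adjustment breaks the ties among the outcomes, and the least favorable coupling exploits the new ordering. For a weak covariate, this outweighs the variance reduction.

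## 4 No-Harm Variance Bounds

We now ask whether a different function of the residual marginals behaves better.

A *marginal bound* is a function $s:\mathcal C\times\mathcal C\to[0,\infty)$ such that $V(f)\le s(a^f,b^f)^2/(N-1)$ for every population and every $f$. Since the comonotone arrangement is itself a population, this means

$$s(a,b)\ge\|a+b\|.\tag{2}$$

We assume neither continuity nor homogeneity. The conventional, Cauchy–Schwarz and sharp bounds are all of this form.

We say that $s$ has *inflation at most $h$* if $s(a^f,b^f)\le h\,s(a^0,b^0)$ for linear regression in every population with at most two covariates. No harm is the case $h=1$.

Let $\varphi$ be the angle between $a$ and $b$, with $\varphi=0$ if either vanishes. Its cosine is the correlation in the Q-Q plot of the residuals, which Mikhaeil and Green propose as a diagnostic. For integers $k\ge1$ and real $h\ge1$, define

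$$Q_k(a,b)=\max_{0\le\psi\le\varphi}\Big\{\|a\|\cos^k\frac\psi k+\|b\|\cos^k\frac{\varphi-\psi}k\Big\},\qquad s_h(a,b)=\sup_{k\ge1}\frac{Q_k(a,b)}{h^{k-1}}.\tag{3}$$

Then $Q_1=\|a+b\|$ gives the sharp bound, $Q_2$ is the midpoint appearing in Theorem 1, and $Q_k\to\|a\|+\|b\|$ as $k\to\infty$.

**Theorem 2.** Let $h\ge1$.

(a) The function $s_h$ is a marginal bound, and $s_h(a^f,b^f)\le h\,s_h(a^g,b^g)$ whenever Assumption 1 holds.

(b) Every marginal bound $s$ with inflation at most $h$ satisfies $s(a,b)\ge s_h(a,b)$ for all $a,b\in\mathcal C$.

(c) We have $s_1(a,b)=\|a\|+\|b\|$. The identity $s_h(a,b)\equiv\|a+b\|$ holds if and only if $h\ge h_*$. In general,

$$\inf_{(a,b)\ne(0,0)}\frac{s_h(a,b)}{\|a\|+\|b\|}=\gamma(h):=\sup_{k\ge1}h^{1-k}\cos^k\frac\pi{4k},$$

and $\gamma(h)=1-\pi\sqrt{(h-1)/8}+O(h-1)$ as $h\downarrow1$.

The proof is in Appendix C. Its idea is that the residuals of one population can be the outcomes of another, so the inflation requirement can be iterated. The quantity $Q_k$ is the largest value of $\|a+b\|$ reachable in $k-1$ such steps.

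By part (c), a small tolerance for harm permits a gain of the order of its square root. Table 1 gives some values.

| Permitted lengthening from adjustment, $h-1$ | 0% | 1% | 5% | 10% | 20.7% |
|---|---|---|---|---|---|
| Best shortening relative to Cauchy–Schwarz, $1-\gamma(h)$ | 0% | 9.6% | 18.3% | 22.4% | 29.3% |

*Table 1: The exact trade-off, in terms of interval length.*

The covariates in Lemma 1(b) are specially constructed. At $h=1$, the simplest possible adjustment already forces the conclusion.

**Theorem 3.** Fix $r>0$. Suppose a marginal bound satisfies $s(a^f,b^f)\le s(a^0,b^0)$ whenever $f$ is post-stratification on two strata of equal size with $R_1^2,R_0^2\le r$. Then $s(a,b)\ge\|a\|+\|b\|$ for all $a,b\in\mathcal C$.

Appendix D proves a version for any number of arms.

**Remark.** The usual regression output does not help. Allow $s$ to depend also on the covariate distribution and the regression coefficients, and hence on $R_q^2$ and $d$. Impose the inflation requirement whenever covariates are added to a linear regression. Then the conclusion $s\ge s_h$ still holds.

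To see this, take the product of each population in the proof of Theorem 2(b) with the current covariate distribution, and add the current fitted values to the outcomes. The smaller regression then has the prescribed coefficients and residual marginals, and the new covariates act exactly as before. What the bound lacks is information about which residuals occur at which covariate values.

## 5 Estimation of the Bounds

Let $\hat f_q$ be fitted in arm $q$. Form $\hat a$ and $\hat b$ from the observed residuals $Y_i-\hat f_q(X_i)$, scaled and centered as in Section 2. The plug-in variance estimator is $s_h(\hat a,\hat b)^2/(N-1)$.

The proofs of Theorems 1(a) and 2(a) and of Propositions 1(a) and 2 use each arm's joint distribution of outcome and covariates separately. With least squares fitted within arms, these inequalities therefore hold for the plug-in estimates under every realized assignment. Consistency holds under the conditions used by Mikhaeil and Green for the sharp bound.

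**Proposition 3.** Let $N\to\infty$. Suppose that for each $q$:

(a) the population distribution of $\varepsilon^f(q)$ converges weakly;

(b) these distributions are uniformly square-integrable;

(c) $\mathbb E_N[(\hat f_q(X)-f_q(X))^2]=o_p(1)$.

Then $s_h(\hat a,\hat b)^2-s_h(a^f,b^f)^2=o_p(1)$.

*Proof.* By Chebyshev's inequality, the treated mean of a bounded variable differs from its population mean by $o_p(1)$. Apply this to indicators and truncated squares of $\varepsilon^f(1)$, and control the truncation by (b) and Markov's inequality. The treated empirical distribution then converges to the limit in (a), weakly and in second moment, in probability.

This mode of convergence is equivalent to $L^2$ convergence of quantile functions (Bickel and Freedman, 1981, Section 8). Sorting is an $L^2$ contraction, so by (c), replacing $f_1$ with $\hat f_1$ changes the quantile function by $o_p(1)$. Thus $\hat a$ and $a^f$ have the same limit, as do $\hat b$ and $b^f$.

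Finally, $s_h$ is continuous on pairs from the closure of $\mathcal C$. Indeed, $Q_k$ is locally Lipschitz in $(\|a\|,\|b\|,\varphi)$, uniformly in $k$. Where one argument vanishes, use $\|a+b\|\le s_h\le\|a\|+\|b\|$. ∎

**Remark.** Under these conditions, the Wald interval based on $s_h$ is asymptotically conservative whenever $(\hat\tau_N(\hat f)-\tau)/\sqrt{V(f)}$ is asymptotically standard normal and $NV(f)$ stays away from zero.

### 5.1 Calculation of the estimator

Formula (3) needs only the two residual standard deviations and the Q-Q correlation. Each $Q_k$ is a one-dimensional concave maximization (Appendix C). Since $Q_k\le\sqrt2\,Q_1$, only indices $k\le1+\log\sqrt2/\log h$ matter when $h>1$.

### 5.2 Application to linear regression adjustment

With binary outcomes, even a covariate that predicts nothing raises the sharp variance estimate.

**Corollary 1.** Let the outcomes be binary, with $\delta$ bounded away from zero. Let $X$ be a uniformly bounded scalar whose covariance with each potential outcome tends to zero. Suppose its mean absolute deviations within $\{Y(1)=1\}$ and $\{Y(0)=0\}$ stay away from zero. Then, with probability tending to one, either both fitted slopes are zero or adjustment strictly increases the plug-in sharp variance estimate.

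*Proof.* The relevant sample proportions, moments and mean absolute deviations differ from their population values by $o_p(1)$. The variance of $X$ stays away from zero, so the larger absolute fitted slope $\hat\beta$ is $o_p(1)$. By the sample version of Proposition 2, $N-1$ times the increase is at least $c\hat\beta-C\hat\beta^2$ with probability tending to one, for constants $c,C>0$. ∎

Outside the class of marginal bounds there is a simple remedy. Let $f^A$ be the regression on a set $A$ of covariates. For $S\subseteq A$, define the identified quantity

$$\Delta(S,A)=\frac1{N-1}\operatorname{Var}_N\Big(\lambda(f_1^A-f_1^S)(X)+\lambda^{-1}(f_0^A-f_0^S)(X)\Big).$$

Both residuals of $f^A$ are orthogonal to the covariates in $A$. Hence (1) gives the known decomposition $V(f^S)=V(f^A)+\Delta(S,A)$ (Li and Ding, 2017). The *nested bound*

$$\mathrm{NB}(A)=\min_{S\subseteq A}\big\{\mathrm{SVB}(f^S)-\Delta(S,A)\big\}$$

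therefore equals $V(f^A)+\min_{S\subseteq A}\{\mathrm{SVB}(f^S)-V(f^S)\}$. It lies between $V(f^A)$ and $\mathrm{SVB}(f^A)$. When $A$ grows, it falls by at least as much as the true variance. Theorem 2 does not apply to it because it uses the residuals of the smaller regressions.

## 6 A Numerical Example

Take a balanced experiment with a binary outcome and two strata of equal size. The success rates under treatment and control are $(0.8,0.4)$ in one stratum and $(0.6,0.2)$ in the other, and $Y_i(1)\ge Y_i(0)$ for every unit. On the ten deciles,

$$a^0+b^0=(-1,-1,-1,0,0,0,0,1,1,1).$$

After post-stratification,

$$\begin{aligned}a^f&=(-0.8,-0.6,-0.6,\;0.2,0.2,0.2,0.2,\;0.4,0.4,0.4),\\ b^f&=(-0.4,-0.4,-0.4,\;-0.2,-0.2,-0.2,-0.2,\;0.6,0.6,0.8).\end{aligned}$$

Table 2 follows by direct calculation. Adjustment improves the estimator, yet the sharp bound rises by 14.7 percent. The bound with $h=1.01$ barely moves and stays well below the Cauchy–Schwarz bound.

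| | Unadjusted | Adjusted |
|---|---|---|
| True variance | 0.600 | 0.560 |
| Cauchy–Schwarz | 0.840 | 0.800 |
| Sharp | 0.600 | 0.688 |
| Optimal marginal bound, $h=1.01$ | 0.731 | 0.732 |
| Nested | 0.600 | 0.560 |

*Table 2: Variances and variance bounds, multiplied by $N-1$.*

## 7 Conclusion

Among variance bounds computed from residual marginals, every improvement on Neyman's Cauchy–Schwarz bound gives up the guarantee that adjustment does no harm. Formula (3) is the best such bound for each tolerance. Researchers who want both sharpness and the guarantee need information linking residuals to covariates, through conditional bounds or the residuals of smaller regressions.

These results concern interval length, and the sharp bound remains valid throughout. The populations we use to approach $h_*$ are heavy-tailed, so the midpoint in Theorem 1 is a better guide for a given study. We have treated complete randomization only.

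# Appendix

## A Proof of Theorem 1(c) and of the Threshold in Proposition 1

Fix integers $0<\ell<m$ and put $t=\ell/m$. For each $j=1,\dots,M$, take $m$ units with $X=j^{-1/2}$. Give $\ell$ of them $W=X$ and the others $W=0$. Add units with $X=W=0$ so that $N\ge2mM$. Set $Y(1)=W/\lambda$ and $Y(0)=-\lambda W$. The conditional mean of $W$ is $tX$, so both regressions are exactly linear.

For a positive integer $r$, let $u_r(i)=\lceil i/r\rceil^{-1/2}$ for $1\le i\le rM$, and $u_r(i)=0$ for larger $i$. On its support, $u_r(i)=\sqrt{r/i}\,(1+O(1/i))$. For fixed $r$ and $r'$, it follows that

$$\sum_iu_r(i)u_{r'}(i)=\sqrt{rr'}\,\log M+O(1).\tag{4}$$

The nonzero values of $W$ are listed by $u_\ell$. After sorting, the nonzero values of $W$ and of $-W$ lie at opposite ends, and the two means cancel. Thus $N\|a^0+b^0\|^2=2\sum_iu_\ell(i)^2$.

The residual $W-tX$ has positive values $(1-t)u_\ell$ and negative values $-tu_{m-\ell}$. Sorting it and its negative, and adding, gives

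$$N\|a^f+b^f\|^2=2\sum_i\big((1-t)u_\ell(i)+tu_{m-\ell}(i)\big)^2.$$

The ratio of the two expressions does not depend on $N$. By (4), as $M\to\infty$,

$$\sqrt{\mathrm{SVB}(f)/\mathrm{SVB}(0)}\longrightarrow1-t+\sqrt{t(1-t)}.\tag{5}$$

With $t=\sin^2\theta$, the limit is $(1+\cos2\theta+\sin2\theta)/2$. This equals $h_*$ at $\theta=\pi/8$, and rational approximation of $t$ proves Theorem 1(c).

The limit in (5) exceeds one for every $t<1/2$. For fixed $M$, both $R_q^2$ tend to $t$ as $N\to\infty$. Hence harm occurs with $R_1^2+R_0^2$ arbitrarily close to one. ∎

## B Proof of Proposition 2

Write $\sigma_q^2=p_q(1-p_q)$ and $m_q=f_q(X)-p_q$. Least squares gives $\mathbb E_N[m_q]=0$ and $\mathbb E_N[m_qY(q)]=\mathbb E_N[m_q^2]=R_q^2\sigma_q^2$.

For each arm, arrange the units along $(0,1)$, with failures first and in decreasing order of $m_q$ within each outcome value. This defines a coupling of the two arms, whose moments we denote by $\mathbb E$ and $\operatorname{Cov}$. The outcomes are comonotone, with covariance $\kappa=p_0(1-p_1)$.

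On $(1-p_1,1)$, the function $m_1$ is nonincreasing and has mean $\mu_1=R_1^2(1-p_1)$. Hence $L(u)=\int_u^1(\mu_1-m_1)$ is concave on this interval, vanishes at both ends, and has maximum $p_1D_1/2$. Concavity gives

$$L(1-p_0)\ge\frac{\min(p_0,p_1-p_0)}{p_1}\cdot\frac{p_1D_1}2\ge\frac{\delta D_1}2.$$

Therefore $\mathbb E[m_1Y(0)]=p_0\mu_1-L(1-p_0)\le\kappa R_1^2-\delta D_1/2$.

On $(0,1-p_0)$, the function $m_0$ has mean $\mu_0=-R_0^2p_0$. The same argument applied to $\int_0^u(m_0-\mu_0)$ gives

$$\mathbb E[m_0Y(1)]=-\int_0^{1-p_1}m_0\le\kappa R_0^2-\delta D_0/2.$$

Also $\mathbb E[m_1m_0]\ge-R^2\sigma_1\sigma_0$. By Hoeffding's result,

$$\langle a^f,b^f\rangle\ge\operatorname{Cov}\big(Y(1)-m_1,\,Y(0)-m_0\big)\ge\kappa+\frac{\delta(D_1+D_0)}2-R^2(2\kappa+\sigma_1\sigma_0).$$

Now $\langle a^0,b^0\rangle=\kappa$, and the squared norms fall by $\lambda^2R_1^2\sigma_1^2$ and $\lambda^{-2}R_0^2\sigma_0^2$. Thus

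$$(N-1)\big(\mathrm{SVB}(f)-\mathrm{SVB}(0)\big)\ge\delta(D_1+D_0)-R^2\big((\lambda\sigma_1+\sigma_0/\lambda)^2+4\kappa\big).$$

The claim follows because $4\kappa\le4\sigma_1\sigma_0\le(\lambda\sigma_1+\sigma_0/\lambda)^2=(N-1)\,\mathrm{CS}(0)$. ∎

## C Proof of Theorem 2

Put $c_k(x)=\cos^k(x/k)$. On $[0,\pi/2]$ this function is decreasing and 1-Lipschitz. It is also concave. This is clear for $k=1$. For $k\ge2$,

$$c_k''(x)=k^{-1}\cos^{k-2}(x/k)\big(k\sin^2(x/k)-1\big)\le0,$$

since $k\sin^2(\pi/(2k))$ equals $1$ for $k=2$ and is at most $\pi^2/(4k)<1$ for $k\ge3$.

If $\varphi>0$, let $w(x)$, for $0\le x\le\varphi$, be the unit vector in the plane of $a$ and $b$ at angle $x$ from $a$ and angle $\varphi-x$ from $b$. It is a nonnegative combination of $a$ and $b$, so it belongs to $\mathcal C$.

**Lemma 2.** If $a,b,a',b'\in\mathcal C$ satisfy $\|a'\|^2\le\langle a',a\rangle$ and $\|b'\|^2\le\langle b',b\rangle$, then $Q_k(a',b')\le Q_{k+1}(a,b)$.

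*Proof.* We first show that

$$Q_k(a,b)=\max_{w\in\mathcal C,\ \|w\|=1}\big\{\|a\|c_k(\angle(a,w))+\|b\|c_k(\angle(b,w))\big\},\tag{6}$$

where a term involving a zero vector is zero. If $\varphi=0$, both sides equal $\|a\|+\|b\|$. Otherwise, the choices $w=w(\psi)$ show that the right side is at least $Q_k$. Conversely, given $w$, put $\psi=\min(\angle(a,w),\varphi)$. Then $\psi\le\angle(a,w)$, and $\varphi-\psi\le\angle(b,w)$ by the triangle inequality for angles. Since $c_k$ decreases, (6) follows.

Fix a unit vector $w\in\mathcal C$ and suppose $a'\ne0$. Put $\theta=\angle(a,a')$ and $\psi=\angle(a',w)$. The hypothesis says that $\|a'\|\le\|a\|\cos\theta$. By the AM-GM inequality and concavity of the cosine on $[0,\pi/2]$,

$$\|a'\|c_k(\psi)\le\|a\|\cos\theta\,\cos^k\frac\psi k\le\|a\|\cos^{k+1}\frac{\theta+\psi}{k+1}\le\|a\|c_{k+1}(\angle(a,w)).$$

The last step uses $\angle(a,w)\le\theta+\psi\le(k+1)\pi/2$. The resulting bound is trivial if $a'=0$. Add the corresponding bound for $b'$ and apply (6). ∎

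*(i) Proof of part (a).* Since $s_h\ge Q_1$, condition (2) holds. Lemmas 1(a) and 2 give, for every $k$,

$$h^{1-k}Q_k(a^f,b^f)\le h\cdot h^{-k}Q_{k+1}(a^g,b^g)\le h\,s_h(a^g,b^g).$$

*(ii) Proof of part (b).* If $\varphi=0$, then $s_h=\|a+b\|$ and (2) suffices. Otherwise fix $k\ge1$ and $\psi\in[0,\varphi]$, and put $\chi=\varphi-\psi$. For $j=0,\dots,k-1$, define

$$a_j=\|a\|\cos^j(\psi/k)\,w(j\psi/k),\qquad b_j=\|b\|\cos^j(\chi/k)\,w(\varphi-j\chi/k).$$

These belong to $\mathcal C$, start at $(a,b)$, and satisfy $\|a_j\|^2=\langle a_j,a_{j-1}\rangle$ and $\|b_j\|^2=\langle b_j,b_{j-1}\rangle$. By Lemma 1(b), each step is a linear regression on at most two covariates in some population. Hence $s(a_j,b_j)\le h\,s(a_{j-1},b_{j-1})$. Iterating and using (2),

$$h^{k-1}s(a,b)\ge\|a_{k-1}+b_{k-1}\|\ge\langle a_{k-1}+b_{k-1},w(\psi)\rangle=\|a\|c_k(\psi)+\|b\|c_k(\chi).$$

Divide by $h^{k-1}$ and take the supremum over $\psi$ and $k$.

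*(iii) Proof of part (c).* The choice $\psi=\varphi/2$ gives

$$(\|a\|+\|b\|)\,c_k(\varphi/2)\le Q_k(a,b)\le\|a\|+\|b\|.\tag{7}$$

Since $c_k\to1$, we obtain $s_1=\|a\|+\|b\|$.

If $h\ge h_*$, then $Q_1$ has inflation at most $h$ by Theorem 1(a), and part (b) gives $s_h=Q_1$. If $h<h_*$, then $s_h$ has inflation at most $h$, while $Q_1$ does not by Theorem 1(c). So they differ.

Because $\varphi\le\pi/2$, (7) gives $s_h\ge\gamma(h)(\|a\|+\|b\|)$. When $\|a\|=\|b\|$, concavity makes the first inequality in (7) an equality. The centered indicators of $(1-1/n,1)$ and $(1/n,1)$ have equal norms and $\cos\varphi=1/(n-1)$. Letting $n\to\infty$ and using the uniform Lipschitz bound on $c_k$ shows that the infimum is $\gamma(h)$.

Finally, put $\eta=\log h>0$. We have $-\log c_k(\pi/4)=\pi^2/(32k)+e_k$ with $0\le e_k=O(k^{-3})$, so

$$-\log\gamma(h)=\inf_k\Big\{(k-1)\eta+\frac{\pi^2}{32k}+e_k\Big\}.$$

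By the AM-GM inequality, this is at least $\pi\sqrt{\eta/8}-\eta$. The choice $k=\lceil\pi/\sqrt{32\eta}\,\rceil$ shows that it is at most $\pi\sqrt{\eta/8}+O(\eta^{3/2})$. The expansion follows. ∎

## D Several Arms and the Proof of Theorem 3

Consider $K\ge2$ arms with fixed positive rational shares $\rho_q$, and a contrast $\sum_qv_q\mathbb E_N[Y(q)]$. Let $t_q$ be the population standard deviation of $v_q\varepsilon(q)$. Under complete randomization, $N-1$ times the variance of the adjusted estimator is (Li and Ding, 2017)

$$\sum_qt_q^2/\rho_q-\operatorname{Var}_N\Big(\sum_qv_q\varepsilon(q)\Big).\tag{8}$$

Call a function $B$ of the $K$ centered residual marginals *valid* if it is at least (8) in every population. Define

$$B_*=\sum_qt_q^2/\rho_q-\Big(2\max_qt_q-\sum_qt_q\Big)_+^2.$$

**Theorem 3\*.** The bound $B_*$ is valid, and least-squares adjustment never increases it. Conversely, fix $r>0$ and let $B$ be valid. If $B$ is never increased by post-stratification on two equal strata with all $R_q^2\le r$, then $B\ge B_*$ everywhere.

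For $K=2$ and the treatment-control contrast, $B_*=(\|a\|+\|b\|)^2$. Taking $B=s^2$ gives Theorem 3.

The proof rests on the fact that weak binary covariates can reshape a distribution at almost no cost in variance. Below, inner products are averages over units. Functions on $[N]=\{1,\dots,N\}$ are also regarded as functions on $[N]\times\Omega$.

**Lemma 3.** Let $N\ge3$, let $y,z\in\mathbb R^N$ be centered unit vectors, and let $0<\eta<1$. There are a finite set $\Omega$ and mean-zero functions $X_1,\dots,X_J:[N]\times\Omega\to\{-1,1\}$ such that the successive residuals

$$y_0=y,\qquad y_j=y_{j-1}-\langle y_{j-1},X_j\rangle X_j$$

satisfy $\|y_J-z\|^2\le2\eta$, and every step has $R^2\le2\eta$.

*Proof. (i) Rotation by projections.* Write $z=y\cos\theta+w\sin\theta$, where $w$ is a centered unit vector orthogonal to $y$. For $j=1,\dots,m$ in turn, project onto the orthogonal complement of $-y\sin(j\theta/m)+w\cos(j\theta/m)$. This sends $y$ to $\cos^m(\theta/m)\,z$, which tends to $z$ as $m\to\infty$.

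*(ii) Bounded rational directions.* Each projection depends continuously on its direction and is unaffected by rescaling it. We may therefore approximate the directions by nonzero, centered, rational vectors $x\in[-1,1]^N$. For such an $x$, put $A_xu=u-\langle u,x\rangle x$. Since $0<\|x\|\le1$, the powers of $A_x$ converge to the projection onto $x^\perp$. Hence there are such vectors $x_1,\dots,x_J$, with repetitions, for which

$$\|A_{x_J}\cdots A_{x_1}y-z\|\le\eta.$$

*(iii) Binary covariates.* Let $D$ be a common denominator of the numbers $(1+x_j(i))/2$, and take $\Omega=[D]^J$. Set $X_j(i,\omega)=1$ if $\omega_j\le D(1+x_j(i))/2$, and $X_j(i,\omega)=-1$ otherwise. Denote averaging over $\omega$ by a bar. Then $\bar X_j=x_j$, so $X_j$ has mean zero.

The residual $y_{j-1}$ depends only on $(i,\omega_1,\dots,\omega_{j-1})$. Thus $\langle y_{j-1},X_j\rangle=\langle\bar y_{j-1},x_j\rangle$, and $\bar y_j=A_{x_j}\bar y_{j-1}$. It follows that $\langle y_J,z\rangle=\langle\bar y_J,z\rangle\ge1-\eta$.

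Each step is an orthogonal projection, so $1\ge\|y_1\|\ge\dots\ge\|y_J\|\ge1-\eta$. Therefore $\|y_J-z\|^2\le2\eta$. Each step has $R^2=1-\|y_j\|^2/\|y_{j-1}\|^2\le2\eta$. ∎

*Proof of Theorem 3\*.* Validity of $B_*$ follows from the reverse triangle inequality applied to the last term of (8). Fix all the $t$'s except $t_q$. Then $B_*$ is continuous and piecewise quadratic in $t_q$, with derivative at least $2t_q/\rho_q-2t_q\ge0$. Least squares does not increase any $t_q$, so it does not increase $B_*$.

For the converse, represent the given marginals by centered vectors $y^{(q)}\in\mathbb R^N$ with $N\ge3$. Choose centered vectors $z^{(q)}$ in a common plane such that

$$\|z^{(q)}\|=\|y^{(q)}\|,\qquad\Big\|\sum_qv_qz^{(q)}\Big\|=\Big(2\max_qt_q-\sum_qt_q\Big)_+.$$

This is possible for the following reason. If the largest $t_q$ is at least the sum of the others, point the other vectors $v_qz^{(q)}$ against the longest one. Otherwise the $t_q$ are the side lengths of a closed planar polygon.

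For each $q$ with $y^{(q)}\ne0$, apply Lemma 3, rescaled, to $y^{(q)}$ and $z^{(q)}$ with $2\eta\le r$. Call the final residual $\tilde y^{(q)}$; it is defined on $[N]\times\Omega_q$. Leave the zero vectors unchanged, with $\Omega_q$ a single point.

Carry out these steps one arm at a time. At each step, take the product of that arm's population with populations carrying the current marginals of the other arms. The binary covariate is then independent of the other arms' outcomes, so post-stratification changes only the intended marginal. By hypothesis, no step increases $B$.

Finally, place all the $\tilde y^{(q)}$ on the common population $[N]\times\Omega_1\times\dots\times\Omega_K$. Validity in that population shows that the original value of $B$ is at least

$$\sum_qv_q^2\|\tilde y^{(q)}\|^2/\rho_q-\Big\|\sum_qv_q\tilde y^{(q)}\Big\|^2.$$

As $\eta\to0$, we have $\|\tilde y^{(q)}-z^{(q)}\|\to0$ for every $q$, and this expression tends to $B_*$. ∎
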